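# On Kernel Eigenvectors of KRR: Estimation and Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many eigenvectors of a kernel matrix can be estimated from $n$ samples, and what the trailing ones look like. We first prove a converse to Davis–Kahan bounds for arbitrary kernels and distributions. Any $N$ eigenfunctions of bounded kurtosis, with comparable eigenvalues in the range where kernel ridge regression (KRR) learns, have average squared estimation error at least $c\min\{1,N^2/n\}$, once $N$ exceeds a constant. We then prove Anderson localization for kernel matrices. For periodic Matérn kernels of integer Sobolev order and fixed bandwidth, in every dimension, the last $cn$ eigenvectors decay exponentially, and a typical one is carried by a bounded number of data points. Finally, we show that their eigenvalues have Poisson local statistics.

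## 1 Introduction

This paper studies the eigenvectors of a random kernel matrix beyond the reach of perturbation theory. Our starting point is Liu et al. (2026), who bound the test error of KRR by the errors made in estimating individual eigenvectors. They control each error by inverse eigengaps, and they treat the trailing eigenvectors as noise. Their approach avoids the Gaussian design hypothesis behind earlier formulas (Jacot et al., 2020; Simon et al., 2023), but it leaves two basic questions open. An upper bound that diverges does not show that estimation fails, so how many eigenvectors really are estimated? And what are the trailing eigenvectors and their gaps?

We answer the first question for arbitrary kernels. Only $O(\sqrt n)$ spread-out eigenfunctions per octave of the spectrum are estimated, however the eigenvalues are arranged. Since KRR can learn nearly $n$ eigenfunctions, generalization does not require eigenvector estimation.

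We answer the second question for Matérn kernels. With Gaussian features, each eigenvector would be uniformly distributed on the sphere. The actual trailing eigenvectors live on small groups of neighboring points, even though all entries of the matrix have the same order of magnitude. Their eigenvalues show no repulsion.

### 1.1 Problem Setup

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$. Let $\mathrm k$ be a positive semidefinite kernel with separable RKHS $\mathbb H$ and $\mathbb E\,\mathrm k(x,x)<\infty$. The matrix $K_n=[\mathrm k(x_a,x_b)]$ has eigenvalues $d_1\ge\dots\ge d_n$ and orthonormal eigenvectors $u_i$. KRR with ridge $z$ has coefficient vector $(K_n+zI)^{-1}y$. Put
$$\phi_x=\mathrm k(x,\cdot),\qquad \Sigma=\mathbb E\,\phi_x\otimes\phi_x,\qquad \Sigma_n=\frac1n\sum_{a=1}^n\phi_{x_a}\otimes\phi_{x_a}.$$
The operator $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $L^2(\mu)$-orthonormal eigenfunctions $\psi_i$. The vectors $e_i=\sqrt{\lambda_i}\psi_i$ are orthonormal in $\mathbb H$. Each $u_l$ with $d_l>0$ gives a unit eigenvector $d_l^{-1/2}\sum_au_l(a)\phi_{x_a}$ of $\Sigma_n$. We match $e_i$ with whichever eigenvector suits it best:
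$$\Theta_i=\max\{|\langle e_i,e\rangle|:\ e\text{ is a unit eigenvector of }\Sigma_n\}.$$

Let $\mathcal N(\lambda)=\operatorname{ess\,sup}_x\langle\phi_x,(\Sigma+\lambda)^{-1}\phi_x\rangle$, which is at most $1/\lambda$ if $\mathrm k\le1$. For $0<\lambda\le\lambda_1$ and $0<\delta\le1$, the operator Bernstein inequality (Minsker, 2017) gives
$$\mathbb P\big(\|(\Sigma+\lambda)^{-1/2}(\Sigma_n-\Sigma)(\Sigma+\lambda)^{-1/2}\|>\delta\big)\le C\mathcal N(\lambda)\,e^{-c\delta^2n/\mathcal N(\lambda)}.\tag{1}$$
The positive constants $c,C$ may change from line to line.

| Notation | Meaning |
|---|---|
| $d_i,u_i$ | Eigenpairs of the kernel matrix |
| $\lambda_i,\psi_i$ | Population eigenpairs |
| $\Theta_i$ | Best alignment of $\psi_i$ with a sample eigenvector |
| $\mathcal N(\lambda)$ | Maximal leverage at level $\lambda$ |
| $p,m$ | Input dimension and Sobolev order |
| $E$ | Rescaled eigenvalue of the kernel matrix |

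## 2 Main Results

### 2.1 Summary of Results and Contributions

Theorem 1 considers $N$ eigenfunctions of bounded kurtosis with eigenvalues in $[\lambda,2\lambda]$, where $\mathcal N(\lambda)\le cn/\log n$. It shows that
$$\frac1N\sum_i\mathbb E(1-\Theta_i^2)\ \ge\ c\min\{1,N^2/n\}.$$
Theorem 2 considers the last $cn$ eigenvectors of a Matérn kernel matrix. All but an expected fraction $C\exp(-R^{1/10})$ of them have a center $x_*$ such that
$$|u_i(a)|\le C\exp(-c\,n^{1/p}|x_a-x_*|)$$
beyond $R$ typical point spacings from $x_*$. Theorem 3 shows that the corresponding eigenvalues, rescaled to unit density, converge locally to a Poisson process.

#### 2.1.1 Comparison to Previous Work

1. Perturbation theory gives upper bounds and expansions for well separated eigenspaces (Jirak and Wahl, 2023; Bae and Polonik, 2026; Stankewitz and Wahl, 2026). The lower bounds we know concern Gaussian or specially constructed models (Mas and Ruymgaart, 2015; Wahl, 2022; Jirak and Wahl, 2023). Theorem 1 holds for each distribution separately, with no independence between coordinates and no gap condition.
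2. Localization for matrices built from random points was predicted by Bogomolny et al. (2003). To our knowledge, Theorems 2 and 3 are the first proofs of localization and Poisson statistics for a positive fraction of the spectrum of a fixed-bandwidth kernel matrix in dimension above one.
3. The usual proofs of Poisson statistics average over random coupling constants (Minami, 1996; Dietlein and Elgart, 2021). A kernel matrix has none. We instead dilate the sample (Lemma 3) and delete one point from it (Lemma 5).

### 2.2 Estimation Error of Eigenvectors

Informally, $N$ well estimated eigenvectors would have eigenvalues at relative spacing $1/N$. Sampling couples two neighbors with relative strength $n^{-1/2}$, which should rotate them by an angle $N/\sqrt n$. The difficulty is that the identity of the neighbors is random and depends on the couplings.

**Theorem 1 (Square-root law).** *For every $B\ge1$ there is $c_B>0$ with the following property. Suppose $n\ge2$ and $\mathcal N(\lambda)\log n\le c_Bn$. Let $I$ be any set of $N\ge1/c_B$ indices with $\lambda\le\lambda_i\le2\lambda$ and $\mathbb E\psi_i^4\le B$. Then*
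$$\frac1N\sum_{i\in I}\mathbb E(1-\Theta_i^2)\ge c_B\min\{1,N^2/n\}.$$

*Proof.* Rescale the kernel so that $\lambda=1$. Indices range over $I$, and $C$ denotes absolute constants. We will choose small numbers $0<\sigma\le\tau\le1/4$, with $\tau$ depending only on $B$. Set
$$\Lambda=1536B,\qquad \eta=\frac{\Lambda}{N\sqrt\tau}.$$
For small $c_B$ we have $\eta\le1$. Also $N/2\le\sum_i\lambda_i/(\lambda_i+1)\le\mathcal N(1)$, so $n/N$ is as large as we wish. Suppose, for a contradiction, that
$$\frac1N\sum_i\mathbb E(1-\Theta_i^2)\le\sigma^2/128.\tag{2}$$

**A test statistic.** Let $T=\Sigma_n$, and let $\nu_i$ be its spectral measure at $e_i$. For real $t$, define
$$G=\eta(T-t-\mathrm i\eta)^{-1},\qquad \rho_i=Ge_i-\mathrm ie_i.$$
We extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors and keep the Hermitian norm. Then
$$\alpha_i:=\|\rho_i\|^2=1-\operatorname{Im}\langle e_i,Ge_i\rangle=\int\frac{(r-t)^2}{(r-t)^2+\eta^2}\,d\nu_i(r).$$
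Define weights $w_i=(1-\alpha_i/\tau)_+$ and $W_{ij}=w_iw_j/\sum_lw_l$, with $0/0=0$. If $w_i>0$, Markov's inequality puts $t$ within $2\sqrt\tau\eta$ of every median of $\nu_i$. Hence
$$\int\sum_{i,j}W_{ij}\,dt=\int\sum_iw_i\,dt\le4\Lambda.\tag{3}$$
Let $h$ clip a real number to $[-\sigma,\sigma]$. For $i\ne j$, put
$$q_{ij}=\operatorname{sign}(\psi_i\psi_j)-\mathbb E\operatorname{sign}(\psi_i\psi_j),\qquad g_{ij}=n^{-1/2}\sum_aq_{ij}(x_a),$$
$$y_{ij}=\operatorname{Re}\langle e_i,Ge_j\rangle,\qquad F_{ij}=W_{ij}\big(h(y_{ij})-h(\sigma g_{ij})\big).$$
Considering $|g_{ij}|\ge1$ and $|g_{ij}|<1$ separately gives $g_{ij}F_{ij}\le\sigma W_{ij}$.

Add an independent point $x_0$. A superscript $+$ denotes the same quantities for the enlarged sample, with the normalizations $1/n$ and $n^{-1/2}$ unchanged. Write $\mathcal I[Z]=\mathbb E\int_{-1}^5\sum_{i\ne j}Z_{ij}\,dt$. Exchangeability, $\mathbb Eq_{ij}=0$ and (3) give
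$$\mathcal I[q(x_0)(F^+-F)]=\frac{\sqrt n}{n+1}\,\mathcal I[g^+F^+]\le\frac{4\sigma\Lambda}{\sqrt n}.\tag{4}$$

We now bound the left side from below. Set $\xi_i=\langle\phi_{x_0},e_i\rangle$, $b_i=\langle\phi_{x_0},\rho_i\rangle$ and $A_i=\langle\phi_{x_0},Ge_i\rangle=\mathrm i\xi_i+b_i$. The resolvent identity reads
$$\langle e_i,G^+e_j\rangle-\langle e_i,Ge_j\rangle=-\frac{A_i^+A_j}{n\eta}.\tag{5}$$
Let $M_{ij}=W_{ij}\big[h(y_{ij}+\xi_i\xi_j/(n\eta))-h(y_{ij})\big]$. Since $|A_i^+A_j+\xi_i\xi_j|\le|b_i^+A_j|+|\xi_ib_j|$, we obtain
$$|F_{ij}^+-F_{ij}-M_{ij}|\le\frac{2\sigma W_{ij}}{\sqrt n}+4\sigma|W_{ij}^+-W_{ij}|+\min\{W_{ij},W_{ij}^+\}\frac{|b_i^+A_j|+|\xi_ib_j|}{n\eta}.\tag{6}$$

**The error terms in (6).** Call $T$ *regular* if $\|(\Sigma+1)^{-1/2}(T-\Sigma)(\Sigma+1)^{-1/2}\|\le\sqrt\tau$. In that case $\Sigma+1\preceq2(T+1)$, and
$$\int_{r>4}(r+1)\,d\nu_i\le C\int\frac{(r-\lambda_i)^2}{r+1}\,d\nu_i=C\|(T+1)^{-1/2}(T-\Sigma)e_i\|^2\le C\tau.\tag{7}$$
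Splitting the spectrum at $4$ then gives
$$\|T^{1/2}\rho_i\|^2+\|\Sigma^{1/2}\rho_i\|^2\le C\tau\quad\text{whenever }w_i>0.\tag{8}$$
By (1) with $\delta=\sqrt\tau/2$, there is an event $\Omega$, determined by $x_1,\dots,x_n$, with $\mathbb P(\Omega^c)\le n^{-2}$ and on which both $T$ and $T^+$ are regular. Indeed, $x_0$ changes the relevant norm by at most $\mathcal N(1)/n$. By (3), the event $\Omega^c$ contributes at most $C\Lambda n^{-2}$ in absolute value to (4).

Averaging over $x_0$ turns $|b_i|^2$ into $\|\Sigma^{1/2}\rho_i\|^2$. Against any symmetric weight, exchangeability turns $|b_i^+|^2$ into $\frac n{n+1}\|(T^+)^{1/2}\rho_i^+\|^2$. So (3) and (8) give
$$\mathcal I[1_\Omega W|b_j|^2]+\mathcal I[1_{\{T^+\text{ regular}\}}W^+|b_i^+|^2]\le C\tau\Lambda,\qquad \mathcal I[1_\Omega W(|A_j|^2+\xi_i^2)]\le C\Lambda.$$
By Cauchy–Schwarz, the last term of (6) contributes at most $C\sqrt\tau\,\Lambda/(n\eta)$ on $\Omega$.

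The map $w\mapsto W$ is $3$-Lipschitz in $\ell^1$, so (5) gives
$$\sum_{i,j}|W_{ij}^+-W_{ij}|\le\frac3{\tau n\eta}\sum_i|A_i^+A_i|.$$
The same two averaging arguments, with $\int\eta^2((r-t)^2+\eta^2)^{-1}dt=\pi\eta$, give
$$\mathbb E\,1_\Omega\int(|A_i|^2+|A_i^+|^2)\,dt\le C\eta.$$
The middle term of (6) therefore contributes at most $C\sigma\tau^{-3/2}\Lambda/(n\eta)$. The first contributes at most $C\sigma\Lambda/\sqrt n$.

**The main term.** Condition on $x_1,\dots,x_n$ and put $Z=\xi_i\xi_j$. The mean of $q_{ij}(x_0)M_{ij}$ is $W_{ij}$ times the covariance of two nondecreasing functions of $Z$, so it is nonnegative. We have $\mathbb EZ=0$ and $\mathbb EZ^2\le4B$. If $|y_{ij}|\le\sigma/2$, clipping matters only when $|Z|>\sigma n\eta/2$, and the mean is at least
$$\frac{W_{ij}}{n\eta}\Big(\mathbb E|\xi_i\xi_j|-\frac{16B}{\sigma n\eta}\Big).$$

Let $\mathcal G=\{i:1-\Theta_i^2\le\sigma^2/16\}$. By (2), with probability at least $1/2$, both $\Omega$ and $|\mathcal G|\ge N/2$ hold. For $i\in\mathcal G$, the measure $\nu_i$ then has an atom $r_i$ of mass at least $1-\sigma^2/16$, and $r_i\in[0,4]$ by (7). Consequently
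$$|y_{ij}|\le\Big\|Ge_i-\frac{\eta\,e_i}{r_i-t-\mathrm i\eta}\Big\|\le\frac\sigma2\qquad(j\ne i),$$
and $w_i\ge1/2$ when $|t-r_i|\le\sqrt\tau\eta/2$. Thus $w_{\mathcal G}=\sum_{i\in\mathcal G}w_i$ has integral at least $\Lambda/4$ over $[-1,5]$.

Hölder's inequality gives $\mathbb E|\xi_i|\ge B^{-1/2}$, so $\mathbb E(\sum_{i\in\mathcal G}w_i|\xi_i|)^2\ge w_{\mathcal G}^2/B$. Removing the diagonal and using Cauchy–Schwarz with (3),
$$\int_{-1}^5\sum_{\substack{i,j\in\mathcal G\\ i\ne j}}W_{ij}\,\mathbb E|\xi_i\xi_j|\,dt\ge\int_{-1}^5\Big(\frac{w_{\mathcal G}^2}{B\sum_lw_l}-2\Big)dt\ge\frac\Lambda{64B}-12=\frac\Lambda{128B}.$$
Insert all these bounds into (4) and multiply by $n\eta/\Lambda$:
$$\frac1{256B}\le C\Big(\sqrt\tau+\sigma\tau^{-3/2}+\sigma\eta\sqrt n+\frac B{\sigma n\eta}+\frac1n\Big).$$
Choose $\tau$ to make the first term small. Then choose $\sigma=c'\min\{1,N/\sqrt n\}$, with $c'=c'(B)$ making the next two small. Now $\sigma n\eta$ is a constant multiple of $\min\{n/N,\sqrt n\}$, so the last two terms are small once $c_B$ is small. This contradiction disproves (2). ∎

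**Remark 1.** For $\epsilon<c_B$, each octave covered by the theorem contains at most $C_B(1+\sqrt{\epsilon n})$ eigenfunctions with kurtosis at most $B$ and expected error at most $\epsilon$. Some condition of this kind is needed: the kernel $1_{\{x=x'\}}$ recovers its indicator eigenfunctions exactly.

### 2.3 Localization of Trailing Eigenvectors

Fix integers $p\ge1$ and $m>p/2$, and put $\kappa=2m-p$. Let $\mu$ have a positive Lipschitz density on $(\mathbb R/\mathbb Z)^p$, and let
$$\mathrm k(x,x')=\sum_{\omega\in\mathbb Z^p}(1+4\pi^2\|\omega\|_2^2)^{-m}e^{2\pi\mathrm i\,\omega\cdot(x-x')}.\tag{9}$$
This is the periodized Matérn kernel of smoothness $\kappa/2$. For odd $p$ the family includes the Laplace, Matérn-$3/2$ and Matérn-$5/2$ kernels. Constants now depend on $p,m,\mu$, and distances use the supremum norm.

#### 2.3.1 A local characterization of eigenvectors

On a torus of integer side $s$, with $0<\varepsilon\le1/s$, equip the Sobolev space $H^m$ with
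$$\langle f,v\rangle_\varepsilon=\sum_{j=0}^m\binom mj\varepsilon^{2(m-j)}\int\nabla^jf\cdot\nabla^jv.$$
Let $\mathrm k_s$ be its reproducing kernel, and let $K$ be the kernel matrix of points $X_a$. Taking $s=\lfloor n^{1/p}\rfloor$, $\varepsilon=1/s$ and $X_a=sx_a$ gives $K=s^\kappa K_n$.

If $Ku=Eu$ and $\|u\|=1$, then $f=\sum_au(a)\mathrm k_s(\cdot,X_a)$ satisfies $f(X_a)=Eu(a)$, $\langle f,f\rangle_\varepsilon=E$, and
$$\langle f,v\rangle_\varepsilon=E^{-1}\sum_af(X_a)v(X_a).\tag{10}$$
This equation is local, although $K$ is dense. We call $f\in H^m(Q)$ an *$E$-solution* in an open cube $Q$ if (10) holds for all $v\in H_0^m(Q)$.

For a lattice point $y$ and an integer radius $R$, let $Q_R(y)$ be the open cube with center $y$ and side $2R+1$. The cubes $Q_0(y)$ are *cells*, and $|f|_y=\|f\|_{H^m(Q_0(y))}$.

We work with a Poisson sample whose intensity lies between two fixed positive constants. An embedded cube of radius $R\ge1$ is *admissible* if $\varepsilon R\le c_0$, a small constant, and the intensity varies over it by a factor at most $1+R^{-p}$. We assume that all cubes of radius at most $s^{1/(p+2)}$ are admissible. This holds for the Poisson version of our sample when $n$ is large.

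Conditioning on exactly $n$ points multiplies probabilities by at most $C\sqrt n$. For events determined by a cube of side at most $s/2$, the factor is at most $C$. This is because the count outside that cube has point probabilities $O(n^{-1/2})$.

Call a cube *well sampled* if each of its $M^p$ congruent subcubes contains a sample point, where $M=M(m,p)$ is large. The next inequality is standard (Narcowich et al., 2005).

**Lemma 1.** *If $Q$ is well sampled and has side $h$, then for $g\in H^m(Q)$ and $0\le j\le m$,*
$$\|\nabla^jg\|_{L^2(Q)}\le Ch^{m-j}\|\nabla^mg\|_{L^2(Q)}+Ch^{p/2-j}\max_{X_a\in Q}|g(X_a)|.$$

*Proof.* Rescale to $h=1$. By the Poincaré and Sobolev inequalities, some polynomial $P$ of degree less than $m$ is within $C\|\nabla^mg\|$ of $g$, both in $H^m$ and uniformly. Since $\|\nabla P\|_\infty\le C\|P\|_\infty$, a large $M$ ensures $\|P\|_\infty\le2\max|P(X_a)|$. ∎

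**Lemma 2.** *(a) For fixed $E>0$ there is $c_E>0$ such that $K$ has at least $c_Es^p$ eigenvalues at most $E$, with probability at least $1-e^{-c_Es^p}$. (b) The expected number of eigenvalues below $E$ is at most $Cs^pE^{p/\kappa}$.*

*Proof.* (a) Fix a small $r>0$. Independently and with probability bounded below, each cell contains a point with two properties: the other points sample the cell well, and one of them is within distance $r$. Mark one such point in each of these cells. If $v$ vanishes at all unmarked points, Lemma 1 and the embedding $H^m\subset C^{1/4}$ give
$$\sum_av(X_a)^2\le Cr^{1/2}\langle v,v\rangle_\varepsilon.$$
By min–max, the number of eigenvalues exceeding $Cr^{1/2}$ is at most the number of unmarked points. A Chernoff bound completes the proof.

(b) Let $q\le1$, and let $w$ be a vector supported on points with no neighbor within distance $q$. Interpolating $w$ by disjoint bumps gives $w^\top K^{-1}w\le Cq^{-\kappa}\|w\|^2$. So the number of eigenvalues below $q^\kappa/C$ is at most the number of remaining points, whose mean is at most $Cs^pq^p$. ∎

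#### 2.3.2 Resonances

Place the center of an admissible cube $Q$ of radius $R$ at the origin, and let $t=\max_{X_a\in Q}|X_a|$. Call $Q$ *degenerate* if it is empty or $2t\le R+1/2$. This has probability at most $e^{-cR^p}$.

Otherwise $D=(-2t,2t)^p\subset\mathbb R^p$ contains $Q$. Define an operator $A_Q$ on $H_0^m(D)$ by
$$\langle A_Qf,v\rangle_\varepsilon=\sum_{X_a\in Q}f(X_a)v(X_a).$$
Call a nondegenerate cube *$(E,\delta)$-resonant* if $A_Q$ has a nonzero eigenvalue $E'$ with $|E'/E-1|<\delta$. This depends only on the points in $Q$. Letting $D$ dilate with the points makes the eigenvalues monotone in $t$, as the next proof shows.

**Lemma 3.** *For fixed $E$, an admissible cube of radius $R$ is $(E,\delta)$-resonant with probability at most $CR^{2p}\delta$. Two disjoint admissible cubes of radii at most $R$ are $(E,\delta)$-resonant for some common $E$ with probability at most $CR^{3p}\delta$.*

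*Proof.* We may assume $\delta\le1/10$. First take $N$ uniform points in $Q$. The shape $(X_a/t)_a$ is independent of $t$, and $\log t$ has density at most $Np$. Writing $g(x)=f(tx)$, so that $g\in H_0^m((-2,2)^p)$, we have
$$\langle f,f\rangle_\varepsilon=t^{-\kappa}\sum_j\binom mj(\varepsilon t)^{2(m-j)}\|\nabla^jg\|^2.$$
By Poincaré's inequality, the logarithm of this expression has derivative at most $-\kappa+C(\varepsilon t)^2\le-1/2$ with respect to $\log t$. For a fixed shape, $\sum_ag(X_a/t)^2$ does not depend on $t$. By min–max, the logarithm of each of the $N$ nonzero eigenvalues increases at rate at least $1/2$ in $\log t$. Resonance therefore has probability at most $CN^2\delta$.

Given their number $N$, the actual points have density at most $(1+R^{-p})^N$ relative to uniform points. Since $\mathbb E[N^2(1+R^{-p})^N]\le CR^{2p}$, the first claim follows. For the second, condition on one cube and apply the first claim, with $3\delta$, at each of its eigenvalues. ∎

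**Lemma 4.** *Suppose $Q_R(y)$ is nondegenerate and not $(E,\delta)$-resonant, where $\delta\le1$. Then every $E$-solution in it satisfies*
$$\|f\|_{H^m(Q_{R-1}(y))}\le CR^{2m+p}\delta^{-1}\max_{|y'-y|=R}|f|_{y'}.$$

*Proof.* Take a smooth cutoff $\chi$ supported in $Q=Q_R(y)$ and equal to one on $Q_{R-1}(y)$. For $v\in H_0^m(D)$, equation (10) gives
$$\langle(I-A_Q/E)(\chi f),v\rangle_\varepsilon=\langle\chi f,v\rangle_\varepsilon-\langle f,\chi v\rangle_\varepsilon.\tag{11}$$
The integrands cancel outside the outer layer of cells. So the right side is at most $C\|f\|_{H^m(Q_R\setminus Q_{R-1})}\|v\|_{H^m}$ in absolute value. Now use $\|(I-A_Q/E)^{-1}\|\le1/\delta$, and apply the Poincaré bound $\|v\|_{H^m}\le CR^m\langle v,v\rangle_\varepsilon^{1/2}$ to both $v$ and $\chi f$. ∎

#### 2.3.3 Localization Bounds

Call $Q_L(y)$ *$(E,\beta)$-good* if every $E$-solution in it satisfies
$$|f|_y\le e^{-\beta L}\max_{|y'-y|\le L}|f|_{y'},$$
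and *bad* otherwise. From the center of a good cube we can therefore *step* a distance at most $L$ and increase the cell norm by a factor at least $e^{\beta L}$.

The next proof follows the multiscale scheme of von Dreifus and Klein (1989) and Germinet and Klein (2001). Its initial step adapts the decay argument for Lagrange functions in Hangelbroek et al. (2010).

**Proposition 1.** *There are $E_0\in(0,1]$, $\gamma>0$ and an integer $L_0$ such that the following holds with $L_{j+1}=L_j^2$. Whenever $L_j\le s^{1/(p+2)}$, any two disjoint cubes of radius $L_j$ satisfy*
$$\mathbb P\big(\text{both are }(E,4\gamma)\text{-bad for some }E\in(0,E_0]\big)\le\exp(-L_j^{1/4}).$$

*Proof.* We prove the claim with rates $\beta_j$ in place of $4\gamma$, where $\beta_0=L_0^{-1/3}$ and $\beta_j\ge\beta_0/2$. Then we set $\gamma=\beta_0/8$.

**The initial scale.** Let $L=L_0$ be large and $h=L^{0.3}$. Tile space by cubes of side $h$, one of them centered at the origin. Choose $q=q(L)>0$ small. With probability at least $1-\exp(-L^{1/4})$, all tiles inside $Q_L(0)$ are well sampled, and the points of $Q_L(0)$ are $q$-separated from each other and from its boundary.

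On this event, take an $E$-solution with $\|f\|_{H^m(Q_L)}=1$. Let $C'$ denote constants that may depend on $q$ and $L$. Testing (10) against a bump at $X_a$ gives $|f(X_a)|\le C'E$. Subtracting multiples of these bumps, we obtain $g$ vanishing at all sample points, with $\|f-g\|_{H^m}\le C'E$.

Let $V_i$ be the union of the central tile and the $i$ layers around it, and put $D_i=\int_{V_i}|\nabla^mg|^2$. Choose $\chi$ supported in $V_{i+1}\subset Q_L$ and equal to one on $V_i$, with $|\nabla^j\chi|\le Ch^{-j}$. Equation (10) gives $\langle f,\chi g\rangle_\varepsilon=0$, so $|\langle g,\chi g\rangle_\varepsilon|\le C'E$. Apply Lemma 1 on each tile of $V_{i+1}\setminus V_i$ and use $\varepsilon h\le1$. This yields
$$D_i\le C(D_{i+1}-D_i)+C'E.$$
Iteration gives $D_0\le Ce^{-cL/h}+C'E$. By Lemma 1 again,
$$|f|_0\le Ch^me^{-cL^{0.7}}+C'\sqrt E.$$
Some cell has norm at least $(2L+1)^{-p/2}$. Choosing $L_0$ large and then $E_0$ small makes the cube $(E,\beta_0)$-good for all $E\le E_0$.

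**The induction step.** Write $l=L_j$, $L=l^2$ and $\beta=\beta_j$. Set $J=\lceil4l^{1/4}\rceil$ and $\delta=e^{-2\sqrt l}$. Given two disjoint cubes of radius $L$, exclude three events:

1. For some $E\le E_0$, one of them contains $2J$ disjoint $(E,\beta)$-bad cubes of radius $l$. Grouping these into independent pairs bounds the probability by $2((2L+1)^{2p}e^{-l^{1/4}})^J\le2\delta$.
2. One of them has a degenerate concentric cube with radius in $[l,L]$. This has probability at most $2Le^{-cl}$.
3. For some $E$, both have an $(E,\delta)$-resonant concentric cube with radius in $[l,L]$. By Lemma 3, this has probability at most $CL^{3p+2}\delta$.

For large $L_0$, the total is at most $\exp(-L^{1/4})$.

Now fix $E\le E_0$. One of the two cubes, say $Q_L(0)$, has no resonant concentric cube in this range. The centers of its bad subcubes lie within distance $2l$ of at most $2J$ points. Hence $[0,L-l]$ contains at most $2J+1$ disjoint integer intervals $[r_1,r_2]$, of total length at least $L-CJl$, such that $Q_l(y)$ is good whenever $|y|$ belongs to one of them.

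For an $E$-solution $f$, put $S(r)=\max_{|y|\le r}|f|_y$. We claim that on each of these intervals
$$S(r_1)\le e^{-\beta(r_2-r_1-4l)}S(r_2).\tag{12}$$
This is trivial if $r_2-r_1\le4l$. Otherwise, start at any $y$ with $|y|=r_1+2l$, and step until the distance from the origin leaves $[r_1,r_2-l]$. If it never does, then $|f|_y=0$. In all cases,
$$|f|_y\le\max\{e^{-2\beta l}S(r_1),\ e^{-\beta(r_2-r_1-3l)}S(r_2)\}.$$
Since $\beta l\ge l^{2/3}/2$, the factor in Lemma 4 at radius $r_1+2l$ is at most $e^{\beta l}$. Thus $S(r_1)$ is at most $e^{\beta l}$ times this maximum, which proves (12).

Chaining (12) shows that $Q_L(0)$ is good with rate $\beta_{j+1}=\beta_j(1-CL_j^{-3/4})$. For large $L_0$, these rates stay above $\beta_0/2$. ∎

We say that an eigenpair $(E,u)$, with associated function $f$, is *$R$-localized at $y_*$* if
$$|f|_y\le Ee^{-\gamma|y-y_*|}\quad\text{for }|y-y_*|\ge R,$$
and each cell $y$ contains at most $R+|y-y_*|$ points. Sobolev's inequality then gives $|u(a)|\le Ce^{-\gamma|X_a-y_*|}$ for $|X_a-y_*|\ge R$.

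For large $R$, at least $7/8$ of the squared mass of $u$ then lies in $Q_R(y_*)$, which contains at most $CR^{p+1}$ points. By Bessel's inequality, at most $CR^{p+1}$ members of an orthonormal eigenbasis are $R$-localized at a given center.

**Theorem 2 (Localization).** *For the kernel (9), there are $c,C,\gamma>0$ such that the following holds, with $s=\lfloor n^{1/p}\rfloor$. For each integer $1\le R\le n^c$, consider the indices $i>(1-c)n$ for which there is no $x_*$ satisfying*
$$|u_i(a)|\le Ce^{-\gamma s|x_a-x_*|}\quad\text{whenever }s|x_a-x_*|\ge R.$$
*The expected number of these indices is at most $Cn\exp(-R^{1/10})$. In particular, with probability tending to one there are none for $R=\lceil(\log n)^{11}\rceil$.*

*Proof.* Put $A=3(p+2)$. We show that, for any Poisson model of Section 2.3.1 and for our sample of size $n$,
$$\mathbb E\,\#\{\text{eigenpairs with }E\le E_0\text{ that are not }R\text{-localized}\}\le Cs^pe^{-R^{1/10}}\qquad(R\le s^{1/A}).\tag{13}$$
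Together with Lemma 2(a), this proves the theorem. We may assume that $R$ is large.

Let $j^*$ be the last scale allowed in Proposition 1, so that $L_{j^*}^A>s$. Let $\mathcal B_j(y_*)$ be the event that at least one of the following occurs:

- The cubes $Q_{L_j}(y_*)$ and $Q_{L_j}(y)$ are both $(E,4\gamma)$-bad, for some $E\le E_0$ and some $y$ with $2L_j<|y-y_*|\le L_j^A$.
- The cube $Q_{L_j}(y_*)$ is not well sampled.
- A cell within distance $L_j^A$ of $y_*$ contains more than $L_j$ points.

Then $\mathbb P(\mathcal B_j(y_*))\le C\exp(-L_j^{1/4}/2)$. This survives conditioning on $n$ points: the cost is a constant if $L_j^A\le s/10$, and at most a power of $L_j$ otherwise.

Take an eigenpair with $e^{-\sqrt{L_j}}\le E\le E_0$, and let $y_*$ maximize $|f|_y$. Every cube centered at $y_*$ is then bad. Suppose that none of $\mathcal B_j(y_*),\dots,\mathcal B_{j^*}(y_*)$ occurs.

Given $y$ with $r=|y-y_*|\ge6L_j$, take the largest $i\le j^*$ with $6L_i\le r$. Then $2r\le L_i^A$, so all cubes of radius $L_i$ centered at distances between $r/2$ and $3r/2$ from $y_*$ are good. We can make at least $r/(2L_i)$ steps from $y$, which gives
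$$|f|_y\le e^{-2\gamma r}|f|_{y_*}.$$
Lemma 1 gives $|f|_{y_*}\le CL_j^m\sqrt E$. For large $j$ it follows that $|f|_y\le Ee^{-\gamma r}$. The excluded events also give the required bounds on cell counts, so the eigenpair is $6L_j$-localized.

Now let $j$ be maximal with $6L_j\le R$, so that $L_j\ge\sqrt{R/6}$. An eigenpair counted in (13) falls into one of three cases.

- It has $E<e^{-\sqrt{L_j}}$. Lemma 2(b), whose proof also applies to a fixed sample size, bounds this contribution.
- The event $\mathcal B_{j^*}(y_*)$ occurs. Bounding the count by the number of points and using Cauchy–Schwarz gives a contribution at most $Cs^{2p}\exp(-L_{j^*}^{1/4}/4)$.
- The last event to occur is $\mathcal B_i(y_*)$, with $j\le i<j^*$. The eigenpair is then $6L_{i+1}$-localized at $y_*$. These contribute at most $Cs^p\sum_{i\ge j}L_{i+1}^{p+1}\exp(-L_i^{1/4}/2)$.

Each contribution is at most $Cs^pe^{-R^{1/10}}$. ∎

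**Remark 2.** Taking $R$ constant shows that 99% of these eigenvectors, in expectation, have 99% of their squared mass on a number of points that does not grow with $n$.

### 2.4 Trailing Eigengaps

Set $\ell=\lceil(\log n)^{20}\rceil$ and $b=\ell^A$. Pack the torus of side $s$ with disjoint *blocks* of side $b$, each made of cells, leaving volume $o(n)$ uncovered. Glue each block into a torus, keeping its points and the value $\varepsilon=1/s$. For large $n$, all embedded cubes of a block are admissible, so (13) applies to it.

Suppose an eigenpair is $R$-localized at $y_*$ and $r\ge2R$. Then $\|f\|_{H^m(Q_{r-1}(y_*))}\ge cEr^{-(p+1)/2}$. For an admissible cube, Lemma 4 therefore shows that
$$Q_r(y_*)\text{ is degenerate or }(E,Ce^{-\gamma r/2})\text{-resonant}.\tag{14}$$
Combine this at $r=2\ell$ with Lemma 3 and (13). For a Poisson sample on the large torus or on a block, of volume $V$, we obtain
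$$\mathbb E\,\#\{\text{eigenvalues in }[E,(1+\delta)E]\cap(0,E_0]\}\le CV\big(\ell^{3p+1}\delta+e^{-(\log n)^2}\big).\tag{15}$$
The main remaining task is to show that a single block rarely produces two close eigenvalues.

**Lemma 5.** *For a Poisson sample on a block, the expected number of eigenvalues in $(0,E_0]$ lying within $\delta=n^{-1/2}$ of another such eigenvalue is $o(b^p)$, uniformly over blocks.*

*Proof.* It suffices to count consecutive eigenvalues at distance at most $\delta$. Fix a large $R$. Discard the pairs with a member that is not $R$-localized or has eigenvalue below $1/R$. By (13) and Lemma 2(b), their expected number divided by $b^p$ tends to zero as $R\to\infty$. Fix $R'\ge10R$.

**Distant centers.** Suppose the two centers are at distance $r\ge R'$. Apply (14) to the disjoint cubes of radius $\lfloor r/3\rfloor$ around them, and then apply Lemma 3. The expected number of these pairs is at most
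$$C_Rb^p\sum_{r=R'}^br^{4p}(e^{-cr}+\delta).$$
After division by $b^p$, this vanishes as $n\to\infty$ and then $R'\to\infty$.

**Nearby centers.** For fixed $R,R'$ and a fixed first center $y_*$, the number of remaining pairs is bounded. We show that the probability of having one tends to zero.

Let $u,u'$ be such a pair, and let $E$ be the eigenvalue of $u$. There is a point $X_a\in Q_R(y_*)$ with $|u(a)|\ge c_1$, where $c_1=c_1(R,R')>0$. Choose a unit vector $w$ in the span of $u,u'$ with $w(a)=0$. Its squared mass outside $Q_{R+R'}(y_*)$ is at most $1/4$. After decreasing $c_1$, we thus have $|w(a')|\ge c_1$ at some point $X_{a'}$ of that cube.

Delete $X_a$, and call the resulting kernel matrix $K'$. Then $\|(K'-E)w\|\le\delta$. Partition the real line into intervals of length $\sqrt\delta$. Let $I$ be the union of the one containing $E$ and its two neighbors, and let $P_I$ be the corresponding spectral projection of $K'$. Since $\|w-P_Iw\|\le\sqrt\delta$, the coordinate vector $\mathbf 1_{a'}$ satisfies $\|P_I\mathbf 1_{a'}\|\ge c_1/2$. Put
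$$v=\frac{P_I\mathbf 1_{a'}}{\|P_I\mathbf 1_{a'}\|},\qquad g=\sum_{j\ne a}v(j)\,\mathrm k_b(\cdot,X_j).$$
Then $v(a')\ge c_1/2$ and $\|(K'-E)v\|\le3\sqrt\delta$. Pairing $(K-E)u=0$ with $v$, extended by zero, gives
$$|g(X_a)|\le3\sqrt\delta/c_1.\tag{16}$$

The function $g$ belongs to a list determined by the sample *without* $X_a$. This list has bounded length: there are boundedly many choices of $a'$, and at most $12/c_1^2$ choices of $I$ for each. The Mecke formula for a Poisson process $\mathcal X$ of intensity $\varrho$ states that, for nonnegative $H$,
$$\mathbb E\sum_{X\in\mathcal X}H(X,\mathcal X\setminus\{X\})=\int\mathbb E H(x,\mathcal X)\varrho(x)\,dx.$$
So it suffices to show that, for functions on the list, the volume of $\{x\in Q_R(y_*):|g(x)|\le3\sqrt\delta/c_1\}$ tends to zero in expectation.

Take a fixed large cube $Q\supset Q_{R+R'}(y_*)$. It is well sampled with probability as close to one as we wish. The law of its configuration is dominated by a constant times a fixed Poisson law. By dominated convergence, it is enough to fix a well sampled configuration in $Q$ and prove convergence uniformly over the configuration outside.

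Consider any sequence $g_n$ of listed functions. We have $\langle g_n,g_n\rangle_\varepsilon\le2$ and $|g_n(X_j)|\le2$, so Lemma 1 bounds them in $H^m(Q)$. Along a subsequence they converge weakly and uniformly to some $g_\infty$, and the associated intervals shrink to some $E\in[1/R,E_0]$. Since $\varepsilon\to0$,
$$(-\Delta)^mg_\infty=E^{-1}\sum_{X_j\in Q}g_\infty(X_j)\,\delta_{X_j}\quad\text{in }Q,$$
and $g_\infty$ is nonzero at some sample point.

The zero set of $g_\infty$ has volume zero. For $p\ge2$, this holds because $g_\infty$ is real analytic on the connected complement of the sample. For $p=1$, it is a $C^{2m-2}$ piecewise polynomial whose next derivative jumps by $\pm g_\infty(X_j)/E$. If one piece vanished, its neighbors would vanish too, and hence so would $g_\infty$. Uniform convergence now shows that the volumes tend to zero. ∎

**Theorem 3 (Poisson eigengaps).** *For the kernel (9), let $F_n(x)=\mathbb E\,\#\{i:d_i\le x\}$. There is $c>0$ such that, for every finite union $J$ of bounded intervals,*
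$$\frac1{cn}\int_0^{cn}d_{\mathrm{TV}}\Big(\operatorname{Law}\big(\#\{i:F_n(d_i)\in t+J\}\big),\ \operatorname{Poisson}(|J|)\Big)\,dt\longrightarrow0.$$

*Proof.* **Reduction to independent blocks.** For the sample of size $n$, compare two lists: the eigenvalues at most $E_0$ of $K$, and those of all the blocks. From each list discard the eigenpairs that

- are not $\ell$-localized;
- have eigenvalue below $n^{-C_1}$, for a large constant $C_1$, or above $(1-n^{-10})E_0$; or
- have center outside the blocks or within $3\ell$ of a block boundary.

The first two classes have expected size $o(1)$ by (13), Lemma 2(b) and (15), even after the conditioning factor $C\sqrt n$. The remaining vectors of the third class have most of their mass in a fixed region of volume $o(n)$. By Bessel's inequality, their expected number is $o(n)$.

For each retained eigenpair, take the cutoff $\chi$ of Lemma 4 at radius $2\ell$, and put $\tilde u(a)=\chi(X_a)u(a)$. Then $\|u-\tilde u\|\le e^{-c\ell}$, and $\chi f$ can be regarded as a function on either torus. As in (11),
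$$\Big|\langle\chi f,v\rangle_\varepsilon-\sum_a\tilde u(a)v(X_a)\Big|\le e^{-c\ell}\|v\|_{H^m}.$$
Take for $v$ the kernel sections of the other torus, whose $H^m$ norms are at most $n^C$. Its kernel matrix $K^\sharp$ then satisfies $\|(K^\sharp-E)\tilde u\|\le n^Ce^{-c\ell}$.

We use Kahan's theorem (Parlett, 1998, Section 11.5). If $U$ has orthonormal columns, $D$ is diagonal and $H$ is symmetric, then the entries of $D$ can be matched injectively to eigenvalues of $H$, with errors at most $\|HU-UD\|$. Orthonormalizing the vectors $\tilde u$ costs only another factor $n^C$.

Thus the retained part of each list injects into the other full list, with relative errors at most $n^{-10}$. The lengths of the lists therefore differ by $o(n)$ in expectation, and the first injection matches all but $o(n)$ entries of both.

Couple the sample to a Poisson sample by adding or deleting $O(\sqrt n)$ points in root mean square. This changes $o(n)$ block eigenvalues in expectation. We may therefore take the blocks to be independent.

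**Counting.** Let $I_t=\{E:F_n(s^{-\kappa}E)\in t+J\}$. Let $Z_t$ count the eigenvalues of $K$ in $I_t$, and let $Z_{t,Q}$ count those of block $Q$. By Lemma 2, we can choose $c$ so that $I_t\subset[n^{-C_1},E_0/2]$ for $t\in[C_J,cn]$.

By (15), the jumps of $F_n$ in this range are $o(1)$, so $\mathbb EZ_t=|J|+o(1)$. Again by (15), the expected number of matched pairs separated by an endpoint of $I_t$ is $o(1)$. Each unmatched eigenvalue belongs to $I_t$ for a set of $t$ of measure at most $|J|$. Hence
$$\int_{C_J}^{cn}\mathbb E\Big|Z_t-\sum_QZ_{t,Q}\Big|\,dt=o(n).$$

The interval $[n^{-C_1},E_0]$ has logarithmic length $O(\log n)$. So, outside a set of $t$ of measure $O(\sqrt n\log n)$, the set $I_t$ lies in an interval of relative length $n^{-1/2}$. For these $t$, (15) gives $\max_Q\mathbb EZ_{t,Q}=o(1)$. By Lemma 5 and Fubini's theorem, the integral over these $t$ of
$$\sum_Q\mathbb E\big[Z_{t,Q}1_{\{Z_{t,Q}\ge2\}}\big]$$
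is $o(n)$.

Consequently, outside a set of $t$ of measure $o(n)$, the variable $Z_t$ differs by $o(1)$ in $L^1$ from $\sum_Q1_{\{Z_{t,Q}\ge1\}}$. This is a sum of independent Bernoulli variables, with means $\pi_Q$ satisfying $\sum_Q\pi_Q=|J|+o(1)$ and $\max_Q\pi_Q=o(1)$. Le Cam's inequality bounds its total variation distance from $\operatorname{Poisson}(\sum_Q\pi_Q)$ by $\sum_Q\pi_Q^2=o(1)$. ∎

**Remark 3.** The cutoff argument also shows that distant data barely matter. If we move all points outside the cutoff cube to arbitrary positions outside it, $\tilde u$ still solves the new eigenvalue equation up to an error smaller than every power of $1/n$.

### 2.5 Relation between estimation and generalization

We recall a standard bound that involves no eigengaps. Suppose $\Sigma\preceq2(\Sigma_n+\lambda)$ and $0<z\le n\lambda$. For the noiseless target $\psi_i$, the KRR error function is $r=(z/n)(\Sigma_n+z/n)^{-1}\psi_i$. Therefore
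$$\|r\|_{L^2(\mu)}^2\le2\langle r,(\Sigma_n+\lambda)r\rangle\le3\lambda\|\psi_i\|_{\mathbb H}^2=\frac{3\lambda}{\lambda_i}.\tag{17}$$
By (1), this holds with high probability when $\mathcal N(\lambda)\log n\le cn$, which is the range of Theorem 1.

For example, take uniform data on $[0,1]$, with $\psi_j(x)=\sqrt2\cos(\pi jx)$ and $\lambda_j=j^{-\alpha}$, where $\alpha>1$. Then $\mathcal N(\lambda)\asymp\lambda^{-1/\alpha}$. For a small ridge, (17) bounds the test error for $\psi_j$ by $C(j\log n/n)^\alpha$. Theorem 1 bounds the average estimation error near index $j$ from below by $c\min\{1,j^2/n\}$. The latter is sharp up to logarithms, by the upper bounds of Jirak and Wahl (2023). Thus, throughout
$$\sqrt n\le j\ll n/\log n,$$
the test error vanishes while eigenvector estimation is inconsistent.

## 3 Related Work

Koltchinskii and Giné (2000) proved convergence of kernel matrix spectra. Jirak and Wahl (2023) obtained perturbation bounds in terms of relative gaps, and Stankewitz and Wahl (2026) develop higher-order expansions for kernel matrices. Wahl (2022) derives lower bounds for PCA from information inequalities. Identity (4) is an integration by parts in the same spirit, but it varies the sample and leaves the distribution fixed.

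Misiakiewicz and Saeed (2024) justify Gaussian formulas for the KRR risk under concentration conditions. Those results concern averages over the spectrum, whereas Theorems 2 and 3 concern individual eigenvectors and gaps.

Mézard et al. (1999) introduced Euclidean random matrices, and Bogomolny et al. (2003) studied localization for distance matrices heuristically and numerically. For $p=m=1$, equation (10) describes a disordered harmonic chain, where localization is classical (Matsuda and Ishii, 1970). Germinet et al. (2007) proved localization at the bottom of the spectrum for Schrödinger operators with Poisson potentials.

Lemma 3 is a Wegner estimate, and its use of scaling is related to the scaling of coupling constants in Hislop and Klopp (2002). The block argument for Theorem 3 follows Minami (1996) and Germinet and Klopp (2014). Dietlein and Elgart (2021) showed that a weak level spacing estimate can suffice for Poisson statistics, and Lemma 5 plays that role here.

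## 4 Discussion: Limitations and Comparison

Theorem 1 keeps the average alignment away from one, but does not show that it tends to zero. Theorems 2 and 3 use a fixed dimension, periodic boundary conditions and an integer Sobolev order. The localized fraction is not explicit and may be very small in high dimension. We make no localization claim for high-dimensional inner product kernels, or for the middle of the spectrum.

Liu et al. (2026) compare eigenvectors with those of an optimal finite sample, whereas we compare them with population eigenfunctions. Our results agree with their view that large eigenvalues favor generalization. They also show that accurate estimation of individual population eigenvectors cannot be the general mechanism.

## 5 Conclusion

In the range where KRR learns, a kernel matrix estimates at most $O(\sqrt n)$ eigenfunctions of bounded kurtosis per octave, and generalization can continue far beyond that point. At the other end of the spectrum, a positive fraction of the eigenvectors of a Matérn kernel matrix are exponentially localized, and their eigenvalues have Poisson statistics.

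## References

- Bae, E. and Polonik, W. (2026). First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999.
- Bogomolny, E., Bohigas, O. and Schmit, C. (2003). Spectral properties of distance matrices. *J. Phys. A* 36.
- Dietlein, A. and Elgart, A. (2021). Level spacing and Poisson statistics for continuum random Schrödinger operators. *J. Eur. Math. Soc.* 23.
- von Dreifus, H. and Klein, A. (1989). A new proof of localization in the Anderson tight binding model. *Comm. Math. Phys.* 124.
- Germinet, F., Hislop, P. and Klein, A. (2007). Localization for Schrödinger operators with Poisson random potential. *J. Eur. Math. Soc.* 9.
- Germinet, F. and Klein, A. (2001). Bootstrap multiscale analysis and localization in random media. *Comm. Math. Phys.* 222.
- Germinet, F. and Klopp, F. (2014). Spectral statistics for random Schrödinger operators in the localized regime. *J. Eur. Math. Soc.* 16.
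- Hangelbroek, T., Narcowich, F. and Ward, J. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
- Hislop, P. and Klopp, F. (2002). The integrated density of states for some random operators with nonsign definite potentials. *J. Funct. Anal.* 195.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C. and Gabriel, F. (2020). Kernel alignment risk estimator: risk prediction from training data. arXiv:2006.09796.
- Jirak, M. and Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* 412.
- Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6.
- Liu, Y., Fokoue, E., Lange, R. and Krutz, D. (2026). On kernel eigen-alignments of KRR: reconstruction and generalization. arXiv:2605.15240.
- Mas, A. and Ruymgaart, F. (2015). High-dimensional principal projections. *Complex Anal. Oper. Theory* 9.
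- Matsuda, H. and Ishii, K. (1970). Localization of normal modes and energy transport in the disordered harmonic chain. *Prog. Theor. Phys. Suppl.* 45.
- Mézard, M., Parisi, G. and Zee, A. (1999). Spectra of Euclidean random matrices. *Nucl. Phys. B* 559.
- Minami, N. (1996). Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.* 177.
- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.
- Misiakiewicz, T. and Saeed, B. (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- Narcowich, F., Ward, J. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.
- Parlett, B. (1998). *The Symmetric Eigenvalue Problem*. SIAM.
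- Simon, J., Dickens, M., Karkada, D. and DeWeese, M. (2023). The eigenlearning framework: a conservation law perspective on kernel ridge regression and wide neural networks. *Trans. Mach. Learn. Res.*
- Stankewitz, B. and Wahl, M. (2026). Higher-order spectral perturbation expansions II: kernel matrices and manifold learning. arXiv:2606.16373.
- Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.* 58.
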